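# The Computational Price of Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is trained before the loss function is known, and is later post-processed to compete with the best hypothesis for that loss. Gopalan, Kalai, Reingold, Sharan and Wieder showed that for binary labels and convex losses, a weak agnostic learner suffices to train one efficiently. Their running time is exponential in $l$ for $l$ labels, and exponential in $1/\epsilon$ for real labels. We show that an exponential blow-up is inherent.

The obstruction appears in linear regression with smooth, strongly convex losses $\phi(y-t)$. Here each loss is easy to minimize, and polynomially many samples suffice for omniprediction. Yet if learning parity with noise is hard, no polynomial-time learner can shorten its input by even one percent while serving all these losses. This holds for every efficient post-processing, even one that sees the training set and knows the distribution. For statistical query learners it holds unconditionally and for arbitrary post-processing.

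We give matching algorithms. The cost is $\exp(\tilde\Theta(\epsilon^{-1/4}))$ for these regression losses, and $\exp(\tilde\Theta(\min\{l,\epsilon^{-1/2}\}))$ for their $l$-label analogue. We also identify the missing primitive: efficient omniprediction with best-response post-processing is equivalent to weak agnostic learning of low-weight halfspaces.

## 1 Introduction

Suppose a laboratory measures $d$ attributes of each patient and issues a short forecast of a real-valued outcome, such as the right dose of a drug. The clinics that read the forecast penalize errors in different ways. Any one clinic, given the raw attributes, could fit the best linear rule for its own penalty by convex optimization. Can the laboratory efficiently learn one forecast that serves every clinic equally well?

Formally, there is a distribution $\mathcal D$ on pairs $(x,y)$, a class of hypotheses, and a family of losses $\ell(y,t)$ that are convex in a scalar action $t$. An *omnipredictor* [GKR+22] is a function $f$ such that, for every loss, some post-processing of $f(x)$ comes within $\epsilon$ of the best hypothesis.

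For binary labels, [GKR+22] build one in polynomial time from a weak agnostic learner. Ignorance of the loss therefore costs only a polynomial factor. For $l$ labels their algorithm is exponential in $l$, and for real labels it is exponential in $1/\epsilon$. Later work reduced the latter exponent to $\tilde O(\epsilon^{-2/3})$ for losses convex in $y$ [GOR+24], and obtained polynomial sample complexity [LRS25]. We ask whether polynomial *time* is possible.

### 1.1 Efficient omnipredictors cannot compress

The identity $f(x)=x$ is an omnipredictor, since it leaves all the learning to the post-processing. A lower bound must exclude this solution, and ours excludes little else.

**Our main result (Theorem 4.1).** Assume that learning parity with noise (LPN) is hard. Consider linear regression on $d$ binary features, with losses $\phi(y-t)$ satisfying $\frac12\le\phi''\le\frac32$. Then **no polynomial-time learner produces an omnipredictor whose predictions have at most $0.99d$ bits**, whatever polynomial-time post-processing is used. The same holds for $l$ labels. Without the time bound, $\mathrm{poly}(1/\epsilon)$ bits and $\mathrm{poly}(1/\epsilon,\log d)$ samples suffice for regression.

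**Tight running times (Theorem 6.4).** Up to $\mathrm{poly}(d)$ factors, the time needed is

$$\exp\big(\tilde\Theta(\epsilon^{-1/4})\big)\ \text{ for these regression losses},\qquad \exp\big(\tilde\Theta(\min\{l,\epsilon^{-1/2}\})\big)\ \text{ for their $l$-label analogue}.$$

The lower bounds assume that LPN in dimension $n$ takes time $2^{\tilde\Omega(n)}$. In the statistical query model they need no assumption. In particular, the exponential dependence on $l$ in [GKR+22] is optimal up to logarithmic factors in the exponent. The lower bounds also apply to the larger family of all convex Lipschitz losses, for which we do not determine the exact power of $\epsilon$.

### 1.2 The learning primitive behind omniprediction

The usual omnipredictor outputs a distribution over labels, and the user best-responds to it. We call this a *plug-in* omnipredictor. We show that **efficient plug-in omniprediction is equivalent to distribution-free weak agnostic learning of low-weight halfspaces** (Theorem 5.1). This is so even when the hypotheses form a short explicit list.

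For such a list, allowing other post-processing makes the problem easy (Theorem 6.5). Together, the results cover all four versions of the question for convex Lipschitz losses, with many labels or real labels.

| Benchmark | Plug-in | Any efficient post-processing |
|---|---|---|
| Explicit finite class | equivalent to halfspace learning | polynomial time |
| Its linear combinations | equivalent to halfspace learning | hard under LPN |

### 1.3 Technical overview: hiding a key in the loss

1. **The loss holds a secret.** The input is $x=(g,z_1,\dots,z_m)$. The label reveals a random coordinate of $g$ and a sign $\xi$. One coordinate $z_j$ is a noisy copy of $\xi$, masked by a parity $(-1)^{\langle w,g\rangle}$. A quadratic loss steers the action to a multiple of $\langle w,g\rangle$, and a small ripple in the loss then removes the mask. The optimal action is exactly linear in $x$, and it reveals $z_j$.

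2. **The learner cannot locate $z_j$.** This alone is not enough, because the post-processing knows $w$. The learner might produce a short encoding from which the holder of $w$ extracts the right coordinate.

3. **Tracing.** We plant an independent secret in every coordinate. Someone who holds only one secret cannot notice the change, so each secret still extracts its own coordinate. The prediction must then contain almost all of $z$.

### 1.4 Organization of this paper

Section 2 discusses related work and Section 3 gives definitions. Section 4 proves the main lower bound. Section 5 derives halfspace learners from omnipredictors. Section 6 contains the algorithms.

## 2 Related work

**Omniprediction beyond binary labels.** Besides [GKR+22, GOR+24, LRS25], Hu, Tian and Yang [HTY26] give multi-class algorithms whose sample complexity is exponential in $l$. The recent paper [SC26] proves exponential sample lower bounds for broader loss families. Our setting has polynomial sample complexity, so the barrier here is computational.

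**Hardness of calibration.** The closest work is by Gopalan, Hu and Rothblum [GHR24]. They connect the auditing of multi-class calibration to agnostic learning, and in particular decision calibration [ZKS+21] to halfspaces. Calibration conditions suffice for omniprediction [GHK+23], but they need not be necessary [CGK+26a], and a learner need not audit anything. Their results therefore leave our question open. We know of no earlier computational lower bound that allows arbitrary efficient post-processing.

**Techniques.** Our tracing step is modelled on traitor-tracing lower bounds in privacy [DNR+09] and on the limits of witness-retrievable compression [HN10]. The statistical query argument is the usual one for parities [BFJ+94]. Turning a distinguisher into a learner follows [Vad17, KL18]. Our algorithms combine the boosting loop of [HKRR18] with smoothed responses [RS24] and low-degree tests [GKSZ22, GHR24]. Theorem 6.5 imitates each hypothesis from the prediction; see [CGK+26b] for learning by imitation with binary labels.

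## 3 Notation and Preliminaries

The domain is $[-1,1]^d$, labels lie in $[l]$ or in $[-1,1]$, and actions lie in $[-1,1]$. Let

$$\mathcal C=\{x_1,\dots,x_d\},\qquad \mathrm{Lin}=\{\langle v,x\rangle:\|v\|_1\le1\}.$$

Any explicit list of bounded hypotheses can be viewed as $\mathcal C$. Both classes have trivial weak agnostic learners.

We write $\ell_{\mathcal D}(h)=\mathbf E[\ell(y,h(x))]$ and $\ell(p,t)=\mathbf E_{y\sim p}[\ell(y,t)]$. A prime on $\ell$ denotes the derivative in $t$. Entropies are in bits, and $h_2$ is the binary entropy function. Tildes hide factors polylogarithmic in $l/\epsilon$.

### 3.1 Loss functions

- $\mathcal L_{\rm cvx}$ contains the losses that are convex and $3$-Lipschitz in $t$. For real labels they must also be $3$-Lipschitz in $y$.
- $\mathcal L_{\rm sc}$, for $l$ labels, contains the differentiable losses in $\mathcal L_{\rm cvx}$ for which all difference quotients of $\ell'(y,\cdot)$ lie in $[\frac12,\frac32]$.
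- $\mathcal L_{\rm res}\subseteq\mathcal L_{\rm cvx}$, for real labels, contains the losses $\phi(y-t)$ for which $\phi'(0)=0$ and all difference quotients of $\phi'$ lie in $[\frac12,\frac32]$.

When extended to $t\notin[-1,1]$ with slopes $\pm3$, all of these are $(3,0)$-nice in the sense of [GKR+22].

### 3.2 Omnipredictors

**Definition 3.1.** A function $f$ is an *$(\mathcal L,\mathcal G,\epsilon)$-omnipredictor* if for each $\ell\in\mathcal L$ there is a map $k$ with
$$\ell_{\mathcal D}(k\circ f)\le\min_{c\in\mathcal G}\ell_{\mathcal D}(c)+\epsilon.$$
It *has $B$ bits* if its values lie in $\{0,1\}^B$. It is *plug-in* if its values are explicitly listed distributions over labels, and $k$ can be chosen so that $\ell(p,k(p))\le\min_t\ell(p,t)+\epsilon$ for all $p$.

A learner has *accuracy $\epsilon$* if, for every $\mathcal D$, it outputs a circuit for such an $f$ with probability at least $1-\epsilon$. A *post-processor* is an algorithm that computes a valid $k(f(x))$. It receives $f(x)$, the training set, the learner's coins, and descriptions of $\ell$ and $\mathcal D$.

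### 3.3 Two learning problems

In $\mathrm{LPN}_n$ we receive independent pairs $(g,b)$ with $g$ uniform in $\{0,1\}^n$, and must distinguish two cases. In one, $b$ is an independent uniform sign. In the other, $b=(-1)^{\langle w,g\rangle}e$, where $w\in\{0,1\}^n$ is a fixed uniform secret and $e$ is a fresh sign of mean $\frac12$. The best known algorithm takes time $2^{O(n/\log n)}$ [BKW03].

Let $\mathcal H_n$ consist of the halfspaces $\mathbb 1[\langle w,g\rangle>\theta]$ on $\{0,1\}^n$ with $w\in\{-1,0,1\}^n$ and $\theta\in\mathbb Z$. A *weak agnostic learner* for $\mathcal H$ receives $\alpha$ and samples from any distribution on $\{0,1\}^n\times\{\pm1\}$ such that $|\mathbf E[b\,h(g)]|\ge\alpha$ for some $h\in\mathcal H_n$. With probability $2/3$ it must return a $[-1,1]$-valued hypothesis whose correlation with $b$ is at least $1/\mathrm{poly}(n/\alpha)$.

## 4 Efficient omnipredictors cannot compress

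**Theorem 4.1.** For every $\beta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $d\ge4n/\beta$. Consider either setting:

- *multi-class:* $\mathcal L=\mathcal L_{\rm sc}$, $l\ge4n$ and $\epsilon\le c/n^2$;
- *regression:* $\mathcal L=\mathcal L_{\rm res}$ and $\epsilon\le c/n^4$.

Suppose a learner for $(\mathcal L,\mathrm{Lin})$ has accuracy $\epsilon$ on distributions with binary features, and its predictors have $B\le(1-\beta)d$ bits.

**(a)** If the learner and some post-processor run in time $T$, then $\mathrm{LPN}_n$ can be solved with advantage $c/d$ in time $\mathrm{poly}(T,d)$.

**(b)** The learner is not a statistical query algorithm that makes at most $2^{n/4}$ queries of tolerance $2^{-n/4}$.

**(c)** If the learner runs in time $T$, then $\mathrm{LPN}_n$ can be solved with advantage $c$ in time $\mathrm{poly}(T,d)$, given an oracle for statistical zero knowledge ($\mathsf{SZK}$).

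Parts (b) and (c) put no restriction on the post-processing.

Throughout this section, fix a power of two $\gamma\le\frac12$ with $\gamma^2\le\beta/4$. Fix $\eta\in(0,\frac14)$ with $h_2(2\eta)\le\beta/4$. Let $m=d-n$. Since $m\ge(1-\beta/4)d$,

$$B/m\le1-3\beta/4.\tag{1}$$

### 4.1 The distributions and the losses

For $w\in\{0,1\}^n$ and $j\in[m]$, define $\mathcal D_{w,j}$ as follows. Draw $g\in\{0,1\}^n$, $i\in[n]$ and $\xi\in\{\pm1\}$ uniformly and independently. Put $s=\langle w,g\rangle$ and

$$z_j=\xi(-1)^se,$$

where $e$ is an independent sign of mean $\gamma$. The other coordinates of $z\in\{\pm1\}^m$ are uniform and independent. The input is $x=(g,z)$. It is uniformly distributed, and

$$\mathbf E[\xi\mid x]=\gamma(-1)^sz_j,\qquad \mathbf E[n\,w_ig_i\mid x]=s.\tag{2}$$

**The multi-class setting.** The label is $y=(i,g_i,\xi)$, which takes $4n$ values. Set $K=2n$ and

$$\ell_w\big((i,a,\xi),t\big)=\frac12\Big(t-\frac{w_ia}2\Big)^2-\xi\,\frac{\sin(\pi Kt)}{2\pi^2K^2}.$$

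Unused labels get the loss $t^2/2$. We have $|\ell_w'|\le2$ and $\ell_w''=1+\frac\xi2\sin(\pi Kt)$, so $\ell_w\in\mathcal L_{\rm sc}$.

**The regression setting.** Number the triples $(i,a,\xi)$ from $1$ to $4n$. If $(i,g_i,\xi)$ has number $r$, the label is $y=\pm r/(4n)$ with an independent uniform sign. Thus $\mathbf E[y\mid x]=0$.

Set $K=48n^2$. Around each possible label $y$, with triple $(i,a,\xi)$, define

$$\psi(y-t)=\frac{n\,w_ia}K+\xi\,\frac{\cos(\pi Kt)}{2\pi K}\qquad\text{for }|t|\le\frac{2n}K=\frac1{24n}.$$

Let $\psi=0$ on the window of the same width around $0$. Interpolate linearly between windows, and extend by constants beyond them.

On each window, $\psi$ is $\frac12$-Lipschitz and $|\psi|\le\frac1{24n}$. Adjacent windows are $\frac1{6n}$ apart. Hence $\psi$ is $\frac12$-Lipschitz everywhere. Define $\phi$ by $\phi(0)=0$ and $\phi'(v)=v+\psi(v)$. Then $\ell_w(y,t)=\phi(y-t)$ lies in $\mathcal L_{\rm res}$.

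The next lemma shows that a good action reveals the planted coordinate.

**Lemma 4.2.** In either setting, suppose a possibly randomized rule $t(x)$ has $\ell_w$-loss within $\epsilon$ of the best member of $\mathrm{Lin}$ under $\mathcal D_{w,j}$. Then
$$\Pr\big[\mathrm{sign}(Kt(x)-s)\ne z_j\big]\le256K^2\epsilon/\gamma^2.$$

*Proof.* Write $u=Kt$. Since $s$ is an integer, $(-1)^s\cos(\pi u)=\cos(\pi(u-s))$. By (2), in both settings and for $|u|\le2n$,

$$K\cdot\mathbf E[\ell_w'(y,t)\mid x]=u-s-\frac{\gamma z_j}{2\pi}\cos(\pi(u-s)).$$

By the intermediate value theorem, some $\tau\in[\gamma/8,\gamma/(2\pi)]$ satisfies $\tau=\frac\gamma{2\pi}\cos(\pi\tau)$. The cosine is even, so the derivative vanishes at

$$t^*(x)=\frac{\langle w,g\rangle+\tau z_j}{K}.$$

This function lies in $\mathrm{Lin}$. The conditional expected loss is $\frac12$-strongly convex on all of $[-1,1]$. Therefore $t^*$ is Bayes optimal, and $\frac14\mathbf E[(t-t^*)^2]\le\epsilon$. A wrong sign forces $|t-t^*|\ge\tau/K$. Markov's inequality completes the proof. ∎

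Choose $c$ small enough that $\epsilon+256K^2\epsilon/\gamma^2\le\eta$. Then training on $\mathcal D_{w,j}$, post-processing for $\ell_w$, and decoding as in Lemma 4.2 recovers $z_j$ with probability at least $1-\eta$.

### 4.2 Proof of Theorem 4.1

A short prediction cannot reveal most coordinates.

**Lemma 4.3.** Suppose that, given a random variable $R$, the signs $z_1,\dots,z_m$ are independent and each has entropy at least $1-\beta/4$. Let $F$ take values in $\{0,1\}^B$, and let each $\hat z_j$ be a function of $(F,R)$. Then $\frac1m\sum_j\Pr[\hat z_j\ne z_j]>2\eta$.

*Proof.* Otherwise, Fano's inequality and the concavity of $h_2$ give
$$B\ge H(z\mid R)-\sum_jH(z_j\mid F,R)\ge m\big(1-\beta/4-h_2(2\eta)\big)\ge m(1-\beta/2).$$
This contradicts (1). ∎

*Proof of (a).* Clock all algorithms and truncate predictions to $B$ bits, so that both limits hold on every input. Draw independent uniform secrets $w^1,\dots,w^m$ and a uniform index $j$. Call coordinate $a$ *planted* if, in every example,
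$$z_a=\xi(-1)^{\langle w^a,g\rangle}e_a,$$
with independent noise $e_a$ of mean $\gamma$. For $0\le r<m$, define experiment $r$:

1. Plant coordinate $j$ and the first $r$ other coordinates. The remaining coordinates are uniform. Generate $g$ and $y$ as before.
2. Train the learner to obtain $f$, and draw a fresh example $(x,y)$.
3. Run the post-processor on $f(x)$, telling it that the loss is $\ell_{w^j}$ and the distribution is $\mathcal D_{w^j,j}$. Let $t$ be its action.
4. Accept if $\mathrm{sign}(Kt-\langle w^j,g\rangle)=z_j$.

In experiment $0$ the post-processor is told the truth. So it accepts with probability at least $1-\eta$.

In experiment $m-1$ every coordinate is planted, so neither $f$ nor $x$ depends on $j$. Let $R$ consist of all the secrets, the training set, the coins of the algorithms, and the values $g,\xi$ of the fresh example. Given $R$, the coordinates of $z$ are independent. Each has entropy $h_2(\frac{1-\gamma}2)\ge1-\gamma^2\ge1-\beta/4$. For each $j$, the guess in step 4 is a function of $(f(x),R)$. By Lemma 4.3, this experiment accepts with probability less than $1-2\eta$.

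Now suppose we are given an LPN challenge. Multiply each $b$ by an independent sign of mean $2\gamma$. Choose $r\in\{1,\dots,m-1\}$ uniformly and simulate experiment $r$, with two changes. Take each $g$ from the challenge, and set the $r$-th coordinate other than $j$ to $\xi b$. The simulation never needs the secret of that coordinate.

If $b$ is a noisy parity, this is experiment $r$. If $b$ is uniform, it is experiment $r-1$. Telescoping over $r$ gives advantage at least $\eta/m$. ∎

*Proof of (b).* Let $\mathcal D_0$ be the distribution with no planted coordinate. Relative to $\mathcal D_0$, the density of $\mathcal D_{w,j}$ is $1+\gamma\xi z_j(-1)^{\langle w,g\rangle}$. The functions $\xi z_j(-1)^{\langle w,g\rangle}$ are orthonormal under $\mathcal D_0$. By Bessel's inequality, the mean of a $[-1,1]$-valued query moves by more than $2^{-n/4}$ for at most $2^{n/2}$ pairs $(w,j)$.

Let the oracle return the $\mathcal D_0$-mean whenever that answer is legal. Let $f_0$ be the learner's output when every answer is a $\mathcal D_0$-mean; it depends only on the learner's coins. For uniform $(w,j)$, the learner outputs $f_0$ except with probability $2^{-n/4}\le\eta$.

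So some post-processing of $f_0(x)$, depending on the coins and on $(w,j)$, decodes $z_j$ with average error at most $2\eta$. But $x$ is uniform under every $\mathcal D_{w,j}$. This contradicts Lemma 4.3, with $R$ consisting of the coins, $w$ and $g$. ∎

*Proof of (c).* Add noise to the challenge as in (a). Put $\xi b$ in a uniformly chosen coordinate $j$, leave the others uniform, and train to obtain $f$. Let $I_j=I(z_j;f(x)\mid g)$ for uniform $x$.

This quantity is a signed sum of entropies of efficiently samplable distributions. An $\mathsf{SZK}$ oracle therefore estimates it to within $\beta/8$ [GV99]. Accept with probability equal to the estimate, clipped to $[0,1]$.

If $b$ is uniform, then $f$ is independent of $j$. Since $\sum_jI_j\le B$, (1) gives $\mathbf E[I_j]\le1-3\beta/4$. If $b$ is a noisy parity, Fano's inequality gives $\mathbf E[I_j]\ge1-h_2(\eta)\ge1-\beta/4$. The advantage is at least $\beta/4$. ∎

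**Plug-in predictors.** The lower bounds cover plug-in predictors of any precision, once $d$ is a large enough polynomial in $l/\epsilon$. To see this, round $f(x)$ to $\mathrm{poly}(l/\epsilon)$ bits and use the exact best response. By strong convexity, this moves the action by $O(\sqrt\epsilon)$. On our instances the excess loss lies between $\frac14$ and $\frac34$ of $\mathbf E[(t-t^*)^2]$, so it remains $O(\epsilon)$.

## 5 Halfspace learners from omnipredictors

**Theorem 5.1.** The following are equivalent.

1. $\mathcal H$ has a weak agnostic learner running in time $\mathrm{poly}(n/\alpha)$.
2. Plug-in $(\mathcal L_{\rm cvx},\mathrm{Lin},\epsilon)$-omnipredictors for $l$ labels can be learned in time $\mathrm{poly}(d,l,1/\epsilon)$.
3. Statement 2 holds with $\mathcal C$ in place of $\mathrm{Lin}$.

Statements 2 and 3 are also equivalent to their versions for real labels, with time $\mathrm{poly}(d,1/\epsilon)$.

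We prove $1\Rightarrow2$ in Section 6.2, and $2\Rightarrow3$ is immediate.

Real labels reduce to $O(1/\epsilon)$ labels by rounding. Conversely, place label $j$ at $j/l$ and give it the loss $(\ell(j,t)-\ell(j,0))/(2l)$. Interpolate linearly in $y$, and keep the loss constant to the left of $1/l$. The result lies in $\mathcal L_{\rm cvx}$. Randomized rounding turns any predicted distribution on $[-1,1]$ into one on $[l]$ with the same expected interpolated losses. So accuracy $\epsilon/(2l)$ for real labels gives accuracy $\epsilon$ for $l$ labels.

For $3\Rightarrow1$, the idea is as follows. When $b$ is random, an omnipredictor must be close to one particular predictor. When $b$ correlates with a halfspace, that predictor does worse than a constant on some loss.

*Proof of $3\Rightarrow1$.* Let $N=n+1$ and $s=\langle w,g\rangle$. Suppose $\mathbb 1[s>\theta]$ has correlation at least $\alpha$ with $b$ in absolute value. We may assume $-N\le\theta\le n$. We have
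$$2\cdot\mathbb 1[s>\theta]=|s+N|-|s+n|+|s-\theta|-|s-\theta-1|.$$
Hence some integer $\theta'$ with $|\theta'|\le N$ satisfies $|\mathbf E[b\,|s-\theta'|]|\ge\alpha/2$.

Put $\tilde g=(g,1)$, $a=(w,-\theta')$ and $r=\langle a,\tilde g\rangle$. Then $r$ is an integer and $|r|\le\|a\|_1\le2N$. By trying both $b$ and $-b$, we may assume $\mathbf E[b|r|]\le-\alpha/2$.

Set $\rho=\alpha/(16N)$ and $\epsilon=2^{-19}\alpha^2/N^6$. Convert $(g,b)$ into an example with input $x=(\tilde g/2,0)$ and label $(i,\zeta)\in[N]\times\{\pm1\}$. Here $i$ is uniform and
$$\mathbf E[\zeta\mid g,b,i]=(\rho+b/2)\,\tilde g_i.$$
Learn a plug-in omnipredictor $f$, and let $\mu_i(x)=N\big(f(x)_{(i,+1)}-f(x)_{(i,-1)}\big)$. Call $x$ *bad* if $|\mu_i(x)/\rho-\tilde g_i|>1/(4N)$ for some $i$.

**If $b$ is replaced by a uniform sign, bad points are rare.** Consider the loss
$$\ell_i\big((i',\zeta),t\big)=\rho t^2/N-\mathbb 1[i'=i]\,\zeta t.$$
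Given $x$, its expectation is $\frac\rho N(t-x_i)^2$ plus a term free of $t$. So the plug-in action satisfies $\mathbf E[(t-x_i)^2]\le N\epsilon/\rho$.

The exact best response $t_0$ to $f(x)$ is $\mu_i/(2\rho)$ clipped to $[-1,1]$, and $(t-t_0)^2\le N\epsilon/\rho$. Hence $\mathbf E[(t_0-x_i)^2]\le4N\epsilon/\rho$. If $i$ witnesses that $x$ is bad, then $|t_0-x_i|\ge1/(8N)$. Markov's inequality and a union bound give
$$\Pr[\text{bad}]\le256N^4\epsilon/\rho=\alpha/(128N).$$

**With the true $b$, bad points are common.** Consider the loss $-t\zeta a_i/N$. Its expectation under $f(x)$ is $-t\langle a,\mu\rangle/N^2$. If $x$ is not bad and $r\ne0$, then $\langle a,\mu\rangle$ has the sign of $r$ and magnitude at least $\rho/2$. So the plug-in action satisfies $|t-\mathrm{sign}(r)|\le2N^2\epsilon/\rho$.

The true expected loss is $-\mathbf E[tr(\rho+b/2)]/N^2$, while the last coordinate of $x$ has loss $0$. Therefore
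$$-N^2\epsilon\le\mathbf E[tr(\rho+b/2)]\le\mathbf E[|r|(\rho+b/2)]+4N^3\epsilon/\rho+4N\Pr[\text{bad}].$$
The first term on the right is at most $2N\rho-\alpha/4=-\alpha/8$. It follows that $\Pr[\text{bad}]\ge\alpha/(64N)$.

**From a test to a hypothesis.** Estimating $\Pr[\text{bad}]$ gives a polynomial-time test on $M=\mathrm{poly}(n/\alpha)$ examples. Its acceptance probability is larger by at least $\frac12$ on true labels than on random labels.

Choose a uniform position in $[M]$. Fill earlier positions with true examples and later positions with randomly labelled ones, and fix the test's coins. Let $A(g,b)\in\{0,1\}$ be the output when $(g,b)$ occupies the chosen position. Put $h(g)=A(g,1)-A(g,-1)$.

Telescoping over the positions gives $\frac12\mathbf E[b\,h(g)]\ge1/(2M)$, on average over our choices. Polynomially many repetitions, checked on fresh examples, find an $h$ with correlation at least $1/(2M)$. ∎

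## 6 Computing omnipredictors

In this section $f(x)$ is a distribution on $[l]$. Write $\Delta_j=\mathbb 1[y=j]-f(x)_j$ and $x_0=1$. All expectations are estimated on fresh samples.

### 6.1 Two basic lemmas

The first lemma is the standard boosting loop [HKRR18].

**Lemma 6.1.** Suppose a procedure, given $f$, either stops or returns a label $j$ and a test $T(x)\in[-1,1]$ with $\mathbf E[T\Delta_j]\ge\alpha$. After at most $4/\alpha^2$ updates we reach a predictor with $O(l\log(l/\alpha))$ bits on which it stops.

*Proof.* Let $e_j$ denote the $j$-th unit vector. Replace $f$ by the Euclidean projection of $f+\alpha Te_j$ onto the simplex. This lowers $\mathbf E\|e_y-f\|^2\in[0,2]$ by at least $\alpha^2$. Then round to a fixed grid in the simplex, moving by at most $\alpha^2/8$. This gives back at most $\alpha^2/2$. ∎

Tests may use the current value $f(x)$, so the circuit grows only additively with each update.

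Let $U$ be a logistic random variable with $\Pr[U>u]=1/(1+e^{u/\sigma})$. Then $\mathbf E[U^2]\le4\sigma^2$. For a differentiable loss $\ell$ and $\theta\in[-1,1)$, define
$$G_\theta(p)=\Pr[U>\ell'(p,\theta)].$$

**Lemma 6.2.** Let $\ell$ be differentiable, $\lambda$-strongly convex and $4$-Lipschitz in $t$. Set $\sigma=\sqrt{\lambda\epsilon/8}$ and $\alpha=\epsilon/(128l)$. Suppose that
$$\big|\mathbf E[x_i\,G(f(x))\,\Delta_j]\big|\le\alpha\tag{3}$$
for all $0\le i\le d$, all $j\in[l]$ and all $G\in\{1\}\cup\{G_\theta\}_\theta$. Then $f$ is a plug-in $(\{\ell\},\mathrm{Lin},\epsilon/2)$-omnipredictor.

*Proof.* Let $t=t_U(p)$ minimize $\ell(p,t)-Ut$ on $[-1,1]$, and put $k(p)=\mathbf E_U[t]$. For every $c\in[-1,1]$, optimality gives $\ell'(p,t)(t-c)\le U(t-c)$. Hence
$$\ell'(p,t)(t-c)-\tfrac\lambda2(t-c)^2\le U^2/(2\lambda).\tag{4}$$
The right side has mean at most $\epsilon/4$. By strong convexity, the left side is at least $\ell(p,t)-\ell(p,c)$. Jensen's inequality now shows that $k(p)$ is within $\epsilon/4$ of the best response in predicted loss.

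Next take $p=f(x)$ and $c\in\mathrm{Lin}$. Jensen's inequality, strong convexity and (4) give
$$\ell_{\mathcal D}(k\circ f)-\ell_{\mathcal D}(c)\le\sum_j\mathbf E\big[\Delta_j\,\ell'(j,t)\,(t-c(x))\big]+\epsilon/4.$$

Since $t>\theta$ exactly when $U>\ell'(p,\theta)$, every continuous $\varphi$ of bounded variation satisfies
$$\mathbf E_U[\varphi(t)]=\varphi(-1)+\int_{-1}^1G_\theta(p)\,d\varphi(\theta).$$
For $\varphi(t)=\ell'(j,t)$, the sum of $|\varphi(-1)|$ and the total variation is at most $12$. For $\varphi(t)=t\,\ell'(j,t)$, it is at most $20$. By (3), the sum over $j$ is at most $32l\alpha=\epsilon/4$. ∎

The post-processing is $k(p)=-1+\int_{-1}^1G_\theta(p)\,d\theta$, which is efficient and uses no data. The remaining slack of $\epsilon/2$ allows us to first change the loss uniformly by $\epsilon/4$.

### 6.2 Omnipredictors from a halfspace learner

*Proof of $1\Rightarrow2$ in Theorem 5.1.* Mollify a loss in $\mathcal L_{\rm cvx}$ and add $\epsilon t^2/8$. This changes it by at most $\epsilon/4$ and makes Lemma 6.2 apply with $\lambda=\epsilon/4$. It suffices to achieve (3) for all the resulting losses.

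Let $N=\lceil2(l+1)/(\alpha\sigma)\rceil$, $P_j=\lfloor Np_j\rfloor$ and $A_j=\lfloor N\ell'(j,\theta)/4\rfloor$. Then $4N^{-2}\sum_jA_jP_j$ is within $4(l+1)/N$ of $\ell'(p,\theta)$. The density of $U$ is at most $1/(4\sigma)$, so
$$\Big|G_\theta(p)-\Pr_U\Big[\sum\nolimits_jA_jP_j<N^2U/4\Big]\Big|\le\alpha/2.$$

Let $\mathrm{enc}(p)$ list $N$ copies of the $N$-bit unary encoding of each $P_j$. Since $|A_j|\le N$, for each fixed $U$ the event above is a halfspace in $\mathcal H$ applied to $\mathrm{enc}(p)$. So is the constant $1$. Thus (3) holds once no such halfspace has correlation $\alpha/2$ with any $x_i\Delta_j$ in absolute value.

For each $(i,j)$, run the weak learner on examples $(\mathrm{enc}(f(x)),b)$, where $b$ is a random sign of mean $x_i\Delta_j$. Repeat to amplify the success probability. If it finds a correlated hypothesis $h$, use the test $x_i\,h(\mathrm{enc}(f(x)))$ in Lemma 6.1. The loop stops after polynomially many rounds, and then (3) holds. ∎

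Exhaustive search over the $2^{\mathrm{poly}(l/\epsilon)}$ halfspaces is also a weak learner. Combined with a union bound, it shows that our lower bounds are not statistical.

**Corollary 6.3.** With unbounded time, $\mathrm{poly}(l,1/\epsilon,\log d)$ samples suffice to learn a plug-in $(\mathcal L_{\rm cvx},\mathrm{Lin},\epsilon)$-omnipredictor with $O(l\log(l/\epsilon))$ bits. For real labels, take $l=O(1/\epsilon)$.

### 6.3 Matching the lower bounds

**Theorem 6.4.** Plug-in omnipredictors for $\mathrm{Lin}$ can be learned by statistical query algorithms in time

- $\mathrm{poly}(d)\exp(\tilde O(\min\{l,\epsilon^{-1/2}\}))$ for $\mathcal L_{\rm sc}$, with $\mathrm{poly}(l/\epsilon)$ bits;
- $\mathrm{poly}(d)\exp(\tilde O(\epsilon^{-1/4}))$ for $\mathcal L_{\rm res}$, with $\mathrm{poly}(1/\epsilon)$ bits.

*Proof.* For real labels, first round to a grid of $l=O(1/\epsilon)$ points, changing each loss by at most $\epsilon/4$. We apply Lemma 6.2 with $\lambda=\frac12$, so $\sigma=\sqrt\epsilon/4$.

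Suppose the simplex is divided into $S$ cells with the following property, for some $r\in[\sigma,6]$. For all $p,q$ in one cell, all losses in the family and all $\theta$,
$$|\ell'(p,\theta)-\ell'(q,\theta)|\le r.$$
Fix a cell and a point $q$ in it. On this cell $G_\theta(p)=F(v)$, where $v=(\ell'(p,\theta)-\ell'(q,\theta))/r\in[-1,1]$ is affine in $p$.

The function $F$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,v|\le\sigma/r$, because the exponential in its denominator has positive real part there. By Bernstein's approximation theorem, $F$ is within $2(r/\sigma)(1+\sigma/r)^{-D}$ of a degree-$D$ polynomial on $[-1,1]$. This error is at most $\alpha/2$ for some $D=O((r/\sigma)\log(l/\epsilon))$.

A degree-$D$ polynomial bounded by $2$ on $[-1,1]$ has coefficients of total magnitude $2^{O(D)}$. After expanding $v$ in the coordinates of $p$, the total magnitude is at most some $W=(l/\epsilon)^{O(D)}$.

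Run Lemma 6.1, searching exhaustively over the tests
$$\pm x_i\cdot\mathbb 1[f(x)\in\text{cell}]\cdot(\text{a monomial of degree at most $D$ in }f(x)).$$
Stop when all their correlations with the $\Delta_j$ are at most $\alpha/(2SW)$. Then (3) holds. The time is $\mathrm{poly}(d,S,(l/\epsilon)^D)$, and the predictor has $O(l\log(lSW/\alpha))$ bits. It remains to choose the cells.

For $\mathcal L_{\rm sc}$, a single cell with $r=6$ gives $D=\tilde O(\epsilon^{-1/2})$. Alternatively, a grid with $S=(l/\epsilon)^{O(l)}$ cells gives $r=\sigma$ and $D=O(\log(l/\epsilon))$.

For $\mathcal L_{\rm res}$, let $M=\lceil\epsilon^{-1/4}\rceil$. Assign $p$ to a cell according to the integers
$$n_a=\big\lfloor M\Pr_{y\sim p}[y\le a/M]\big\rfloor,\qquad -M\le a\le M.$$
They form a monotone sequence in $\{0,\dots,M\}$, so $S=2^{O(M)}$. On $[a/M,(a+1)/M)$, every cumulative distribution function in the cell lies between $n_a/M$ and $(n_{a+1}+1)/M$. Summing over $a$, any two distributions in the cell are within Wasserstein distance $3/M$.

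Since $\ell'$ is $\frac32$-Lipschitz in $y$, we may take $r=5/M$. This gives $D=\tilde O(\epsilon^{-1/4})$. ∎

### 6.4 Polynomial time for explicit classes

Our last result shows that the linear combinations in Theorem 4.1 are needed. So is the plug-in requirement in statement 3 of Theorem 5.1.

**Theorem 6.5.** An $(\mathcal L_{\rm cvx},\mathcal C,\epsilon)$-omnipredictor with $O(l\log(l/\epsilon))$ bits can be learned and post-processed in time $\mathrm{poly}(d,l,1/\epsilon)$. For real labels, take $l=O(1/\epsilon)$.

*Proof.* Let $A$ be a grid of mesh $\epsilon/12$ in $[-1,1]$. Let $c_i(x)$ be $x_i$ rounded to $A$, and set $\alpha=\epsilon/(24l|A|)$.

Given the current $f$, apply Lemma 6.1 to the problem of predicting $c_i(x)$ from $f(x)$, using the coordinates of $f(x)$ and their negations as tests. This yields a map $\pi_i$ from predictions to distributions on $A$. Writing
$$T_{i,a}(x)=\mathbb 1[c_i(x)=a]-\pi_i(f(x))_a,$$
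it satisfies $|\mathbf E[T_{i,a}\,f(x)_j]|\le\alpha$ for all $a$ and $j$.

Now use the $\pm T_{i,a}$ as tests for $f$. If one of them is found to have correlation at least $\alpha/2$ with some $\Delta_j$, update $f$ and recompute every $\pi_i$. By Lemma 6.1, after $O(1/\alpha^2)$ updates we also have $|\mathbf E[T_{i,a}\Delta_j]|\le\alpha$ for all $i,a,j$.

Adding the two bounds gives $|\mathbf E[T_{i,a}\mathbb 1[y=j]]|\le2\alpha$. So if $\hat c_i\sim\pi_i(f(x))$, the laws of $(\hat c_i,y)$ and $(c_i(x),y)$ are within $\ell_1$ distance $\epsilon/12$. Store the maps $\pi_i$ and estimates of these $d$ joint laws.

Given a loss, normalize it so that $\ell(y,0)=0$, and hence $|\ell|\le3$. Use the stored laws to choose an $i$ for which $c_i$ is within $\epsilon/2$ of the best. Output the mean of $\pi_i(f(x))$, which by convexity is no worse than $\hat c_i$. Replacing $x_i$ by $c_i$, and $c_i$ by $\hat c_i$, costs at most $\epsilon/4$ each. ∎
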